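# Near Orthogonality of Short Sums of Columns Makes the Minimal ℓ₁-norm Solution the Sparsest

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems $y=\Phi x$ in which $\Phi$ is $n\times m$, $m\le\tau n$, and the columns of $\Phi$ are independent and uniform on the unit sphere. Donoho proved that, with overwhelming probability, $\ell_1$-minimization recovers every $x$ with at most $\rho(\tau)n$ nonzeros. We give a short, self-contained proof, with $\rho(\tau)$ of the optimal order $1/(1+\log\tau)$ and failure probability at most $e^{-n/60}$. It rests on a deterministic criterion: *if any two signed sums of columns, having $s$ terms in all (repetitions allowed) and no column in common, make an angle with cosine at most $1/3$, then $\ell_1$-minimization recovers every vector with fewer than $s/8$ nonzeros.* The criterion follows by computing two mean squares. For a random matrix it is checked by a single union bound over spherical caps.

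## 1 Introduction

A linear system with more unknowns than equations cannot determine an arbitrary vector, but it may determine a sparse one. Donoho [10] showed that for most large systems a linear program finds that vector, even when the number of nonzeros is a fixed fraction of the number of equations.

A much weaker statement has long had an easy proof. Two random directions are nearly orthogonal, so a union bound shows that all pairs of columns of a random matrix are nearly orthogonal. Small *coherence* of this kind guarantees recovery [11, 14], though only up to about $\sqrt{n/\log m}$ nonzeros.

We will see that the same union bound proves the full theorem, provided it is applied to pairs of *sums* of columns.

### 1.1 Background: Earlier Proofs

The proof in [10] combines eigenvalue bounds for Wishart matrices, almost-spherical sections, and an iterative construction of dual vectors. Several shorter routes are known.

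- *Restricted isometries* [9]. The standard elementary proof [5, 7] needs a two-sided concentration inequality, a net and an approximation argument in each coordinate subspace, and a decomposition of null vectors into sorted blocks. For columns on a sphere, see also [1].
- *Gaussian widths* [21]; see [4, sec. 15.2] for a recent account. Here the main work is done by Gordon's comparison theorem and Gaussian concentration, after which a width has to be estimated.
- *Sections of the $\ell_1$-ball.* Recovery follows in a few lines [16] from the theorem of Kashin [15] and Garnaev and Gluskin [13]. Makovoz's elementary proof of that theorem (see [18, chap. 14]) rounds a vector to a finite grid. It proves both upper and lower estimates on the grid, and treats the rounded part and the remainder separately.
- *Transfer from sparse vectors.* Oliveira [19, lemma 5.1] and Lecué and Mendelson [17, theorem B and lemma 2.7] use Maurey's sampling method [20] to show that bounded columns, together with a lower bound $\|\Phi x\|_2\ge c\|x\|_2$ for all sparse $x$, suffice. This hypothesis concerns a continuum of vectors and needs its own proof, by random matrix theory, nets, VC theory, or PAC-Bayesian inequalities.

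Most of these arguments are written for matrices with independent rows, and need a further step for the ensemble of [10].

### 1.2 This Paper's Contributions

We reduce the theorem to a statement about *finitely many angles between independent vectors*. No length, singular value, or supremum of a random process has to be estimated probabilistically. There are no nets, block decompositions, or Gaussian variables. The only probability estimate is for the measure of one spherical cap, and we prove it. None of the cited results is used in the proof.

The ingredients have precedents. The closest work is [17, 19], whose sampling computation we repeat in Section 3.2. Our observation is that the samples are integer vectors, and that for these the required lower bound follows from an angle condition by averaging over signs, a familiar decoupling device. A union bound over a grid already occurs in Makovoz's proof. Section 3.3 is the standard argument of [16], and the cap estimate is the one in Ball's notes [2].

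Our angle condition is related to the restricted orthogonality of Candès and Tao [9], and especially to its "flat" version for sums of columns [3, 6]. Passing from the flat version to restricted isometry costs a logarithmic factor. We allow repeated columns, normalize by the actual lengths of the sums, and lose only a constant. We have not found the resulting criterion in the literature.

Section 2 states the theorem and deduces it from two lemmas. Sections 3 and 4 prove the lemmas. Section 5 treats noisy data.

## 2 Overview

Let $\Phi=[\phi_1\cdots\phi_m]$ have columns in the unit sphere $\mathbb S^{n-1}\subset\mathbb R^n$. We write $\Phi_{n,m}$ for the random matrix whose columns are independent and uniform on that sphere. With $\|x\|_0$ the number of nonzeros of $x$, the two problems to be compared are

$$(\mathrm P_0)\qquad \min\|x\|_0\quad\text{subject to}\quad\Phi x=y,$$

$$(\mathrm P_1)\qquad \min\|x\|_1\quad\text{subject to}\quad\Phi x=y.$$

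DEFINITION 2.1 Call $x_0$ *recovered* if it is the unique solution of both $(\mathrm P_0)$ and $(\mathrm P_1)$ for $y=\Phi x_0$. Following [10], the *equivalence breakdown point* $\mathrm{EBP}(\Phi)$ is the supremum of the integers $N$ such that all vectors with fewer than $N$ nonzeros are recovered.

THEOREM 2.2 *For $\tau\ge1$ put*

$$\rho^*(\tau)=\frac1{1800\,(1+\log\tau)}.$$

*Then for all $n\ge1$ and $m\le\tau n$,*

$$\mathrm{Prob}\{\mathrm{EBP}(\Phi_{n,m})>\rho^*(\tau)\,n\}\ge1-e^{-n/60}.$$

*Remark 2.3.* This contains theorem 2.4 of [10], for the same ensemble and with one event serving all sparse vectors. It also gives the exponential rate and the logarithmic dependence on $\tau$ recorded in remarks 2.7 and 2.8 there. (The form $c/\log\tau$ used there must be read with $\tau$ bounded away from 1, since $\mathrm{EBP}\le n+1$ when $m>n$.)

*Remark 2.4.* As $\tau\to\infty$, no choice of matrices improves on the order $1/\log\tau$; see [12, lemma 2.4]. We have not optimized the numerical constants.

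### 2.1 Geometric Intuition

If $(\mathrm P_1)$ fails for a vector with $k$ nonzeros, then some null vector of $\Phi$ has at least half of its $\ell_1$-mass on $k$ coordinates. Draw $s$ signed columns independently, using this null vector for the signs and probabilities. The draws have mean zero, so their sum has length about $\sqrt s$.

When $s$ is much larger than $k$, the heavy columns are drawn many times. Now give each distinct column a fresh random sign, shared by all its copies. The typical length of the sum jumps to order at least $s/\sqrt k$. So reversing one part of the sum makes it much longer. This can happen only if that part is far from orthogonal to the rest. But the two parts use different columns, and for any fixed choice of coefficients their directions are independent.

### 2.2 Proof Architecture

DEFINITION 2.5 For an integer $s\ge1$, let $\mathcal D_s$ be the set of pairs $(u,v)\in\mathbb Z^m\times\mathbb Z^m$ with disjoint supports and $\|u\|_1+\|v\|_1=s$. The *coherence of order $s$*, written $M_s(\Phi)$, is the least $M\ge0$ such that

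$$\langle\Phi u,\Phi v\rangle\le M\,\|\Phi u\|_2\,\|\Phi v\|_2\qquad\text{for all }(u,v)\in\mathcal D_s.$$

Thus $M_2$ is the usual coherence $\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$.

LEMMA 2.6 (Recovery criterion) *If $\Phi$ has unit columns and $M_s(\Phi)\le\frac13$, then $\mathrm{EBP}(\Phi)\ge s/8$.*

LEMMA 2.7 (Simultaneous near orthogonality) *For all $n,m,s\ge1$,*

$$\mathrm{Prob}\Big\{M_s(\Phi_{n,m})>\frac13\Big\}\le\binom{4m+s-1}{s}\Big(\frac89\Big)^{n/2}.$$

PROOF OF THEOREM 2.2: The zero vector is always recovered, so $\mathrm{EBP}\ge1$ and we may assume $\rho^*n\ge1$. Put $L=1+\log\tau$ and $s=\lfloor8\rho^*n\rfloor+1$. Then $s/8>\rho^*n$ and $s/n\le9\rho^*=1/(200L)$. In particular, $4m+s\le5\tau n$. Since $\binom Ns\le(eN/s)^s$ and $t\log(5e\tau/t)$ increases on $(0,1]$,

$$\frac1n\log\binom{4m+s-1}{s}\le\frac sn\log\frac{5e\tau n}{s}\le\frac{L+\log L+\log1000}{200L}\le\frac1{25}.$$

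The last step uses $\log L\le L-1$, $\log1000<7$, and $L\ge1$. Also $\frac12\log\frac98>\frac1{17}$. By Lemma 2.7, we have $M_s\le\frac13$ except with probability at most $e^{n/25-n/17}\le e^{-n/60}$. Lemma 2.6 then gives $\mathrm{EBP}\ge s/8>\rho^*n$. □

## 3 From Angles to Recovery

We prove Lemma 2.6. Throughout this section $\Phi$ is a fixed matrix with unit columns and $M_s(\Phi)\le\frac13$.

### 3.1 Averaging over Signs

We first show that

$$\|z\|_2^2\le2\|\Phi z\|_2^2\qquad\text{for all }z\in\mathbb Z^m\text{ with }\|z\|_1=s.\tag{3.1}$$

Given signs $\sigma\in\{\pm1\}^m$, let $\sigma z$ be the entrywise product, and set $u=(\sigma z+z)/2$ and $v=(\sigma z-z)/2$. Then $(u,v)\in\mathcal D_s$. Put $X=\Phi u$ and $Y=\Phi v$, so that $\Phi z=X-Y$ and $\Phi(\sigma z)=X+Y$. As $\langle X,Y\rangle\le\frac13\|X\|_2\|Y\|_2$,

$$2\|\Phi z\|_2^2-\|\Phi(\sigma z)\|_2^2=\|X\|_2^2+\|Y\|_2^2-6\langle X,Y\rangle\ge(\|X\|_2-\|Y\|_2)^2\ge0.$$

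The average of $\|\Phi(\sigma z)\|_2^2$ over all $\sigma$ is $\sum_iz(i)^2\|\phi_i\|_2^2=\|z\|_2^2$. This proves (3.1).

### 3.2 Averaging over Samples

Next we show that

$$\|h\|_2^2\le\frac2s\|h\|_1^2+2\|\Phi h\|_2^2\qquad\text{for all }h\in\mathbb R^m.\tag{3.2}$$

By homogeneity, assume $\|h\|_1=1$. Let $\xi_1,\dots,\xi_s$ be independent, each equal to the signed basis vector $\mathrm{sgn}(h(i))\,e_i$ with probability $|h(i)|$. Then $E\xi_j=h$ and $\|\Phi\xi_j\|_2=1$.

A given coordinate is always drawn with the same sign, so $z=\xi_1+\dots+\xi_s$ is an integer vector with $\|z\|_1=s$. By (3.1),

$$s^2\|h\|_2^2=\|Ez\|_2^2\le E\|z\|_2^2\le2E\|\Phi z\|_2^2=2s+2s(s-1)\|\Phi h\|_2^2.$$

The last equality holds because $E\langle\Phi\xi_j,\Phi\xi_l\rangle$ equals $1$ for $j=l$ and $\|\Phi h\|_2^2$ for $j\ne l$. Dividing by $s^2$ gives (3.2).

### 3.3 Proof of Lemma 2.6

Let $x_0$ have support $I$ with $|I|<s/8$. Any other solution of $\Phi x=\Phi x_0$ is $x_0+h$ with $h\ne0$ and $\Phi h=0$. Write $h_I$ for the restriction of $h$ to $I$. By Cauchy–Schwarz and (3.2),

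$$\|h_I\|_1\le\sqrt{|I|}\,\|h\|_2\le\sqrt{2|I|/s}\,\|h\|_1<\tfrac12\|h\|_1.$$

On the other hand, the triangle inequality gives, for every $h\in\mathbb R^m$,

$$\|x_0+h\|_1-\|x_0\|_1\ge\|h_{I^c}\|_1-\|h_I\|_1=\|h\|_1-2\|h_I\|_1.\tag{3.3}$$

Hence $x_0$ is the unique solution of $(\mathrm P_1)$.

If $\Phi x=\Phi x_0$ and $\|x\|_0\le\|x_0\|_0$, the same reasoning makes $x$ the unique solution of the same instance of $(\mathrm P_1)$. So $x=x_0$, and $x_0$ is also the unique solution of $(\mathrm P_0)$. □

## 4 Controlling the Angles

We prove Lemma 2.7, first treating one pair $(u,v)$ and then counting the pairs. Now $\Phi=\Phi_{n,m}$.

### 4.1 A Single Pair

Let $w$ be a unit vector. The normalized measure of the cap $C=\{\theta\in\mathbb S^{n-1}:\langle\theta,w\rangle>\frac13\}$ equals the fraction of the volume of the unit ball occupied by the sector $\{r\theta:0\le r\le1,\ \theta\in C\}$. Points of the sector obey

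$$\Big\|r\theta-\frac w3\Big\|_2^2\le r^2-\frac{2r}9+\frac19\le\frac89,$$

since the quadratic is convex and takes the values $\frac19$ and $\frac89$ at $r=0$ and $r=1$. The sector therefore lies in a ball of radius $\sqrt{8/9}$, and $C$ has measure at most $(8/9)^{n/2}$.

Fix $(u,v)\in\mathcal D_s$. The vectors $\Phi u$ and $\Phi v$ involve different columns, so they are independent. The law of $\Phi u$ is invariant under orthogonal maps. Thus, given $\Phi v$ and given that both vectors are nonzero, the direction of $\Phi u$ is uniform. Taking $w=\Phi v/\|\Phi v\|_2$, we obtain

$$\mathrm{Prob}\Big\{\langle\Phi u,\Phi v\rangle>\frac13\|\Phi u\|_2\|\Phi v\|_2\Big\}\le\Big(\frac89\Big)^{n/2};\tag{4.1}$$

the event cannot occur when either vector is zero.

### 4.2 Proof of Lemma 2.7

A pair in $\mathcal D_s$, viewed as a vector in $\mathbb Z^{2m}$, is the sum of a multiset of $s$ of the $4m$ signed basis vectors. There are $\binom{4m+s-1}{s}$ such multisets. Summing (4.1) over $\mathcal D_s$ gives the lemma. □

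The proof of Theorem 2.2 is now complete.

## 5 Stability

We have used (3.2) only on the null space, where, with $s$ as in Section 2.2, it is the Kashin–Garnaev–Gluskin inequality. Its last term also gives stability under noise, of the kind established in [8].

COROLLARY 5.1 *Let $\Phi$ have unit columns and $M_s(\Phi)\le\frac13$. Suppose that $\|x_0\|_0\le s/16$ and $\|y-\Phi x_0\|_2\le\epsilon$. Then every minimizer $\hat x$ of $\|x\|_1$ subject to $\|y-\Phi x\|_2\le\epsilon$ obeys $\|\hat x-x_0\|_2\le4\epsilon$.*

PROOF: Put $h=\hat x-x_0$ and $I=\mathrm{supp}(x_0)$. Then $\|\Phi h\|_2\le2\epsilon$. Since $\|\hat x\|_1\le\|x_0\|_1$, (3.3) gives $\|h\|_1\le2\|h_I\|_1$, and so $\|h\|_1^2\le4|I|\,\|h\|_2^2\le\frac s4\|h\|_2^2$. Now (3.2) yields $\|h\|_2^2\le\frac12\|h\|_2^2+8\epsilon^2$. □

For $\Phi_{n,m}$ with $m\le\tau n$, the conclusion therefore holds with probability at least $1-e^{-n/60}$, simultaneously for all $x_0$ with at most $\rho^*(\tau)n/2$ nonzeros.
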